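\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\fa}{\mathfrak a}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Gaussian distributions on Riemannian symmetric spaces as laws of Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Gaussian distributions as laws of Brownian motion}
\institute{}
\maketitle

\begin{abstract}
We ask whether the Gaussian distribution with parameter $\sigma$ on a simply connected symmetric space of non-positive curvature is the law of a Brownian motion with a random starting point, and for how long this motion can have run. The answer is a trichotomy. If some root multiplicity is odd, no positive time is possible. The Euclidean time $\sigma^2$ is possible exactly when every non-flat irreducible factor is of complex type or is five-dimensional hyperbolic space. In all other cases, the supremum of the possible times lies strictly between $0$ and $\sigma^2$. For $N\geq3$, the real, complex and quaternionic positive definite $N\times N$ matrices realize these three alternatives. In the large $N$ limit with $N\sigma^2$ fixed, however, these spaces and the Siegel domain share a sharp threshold. The total variation distance from the Gaussian to the set of Brownian laws at time $\theta\sigma^2$ tends to $0$ if $\theta<1$ and to $1$ if $\theta>1$.
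\end{abstract}

\section{Gaussian distributions and Brownian motion on symmetric spaces}

On $\mathbb R^N$, the density proportional to $\exp(-|x-\bar x|^2/2\sigma^2)$ describes the position at time $\sigma^2$ of a Brownian particle released from $\bar x$. On a curved space $M$, the formula and the particle lead to different objects. The formula gives the \textbf{Gaussian distribution}
\begin{align}
p_M(x;\bar x,\sigma)=\frac1{Z_M(\sigma)}\exp\Big(-\frac{d(x,\bar x)^2}{2\sigma^2}\Big)
\end{align}
used in the statistics of covariance matrices \cite{Sa18}, and the particle gives the heat kernel. The two need not agree (see Remark 1 of \cite{HSM21b}). It is natural to ask whether they can be reconciled by releasing the particle from a random point.

Throughout, $M=G/K$ is a simply connected Riemannian symmetric space of non-positive curvature and positive dimension, and $\bar x$ is the point fixed by $K$. We write $s\coloneqq\sigma^2$, and $P_\tau\coloneqq e^{\tau\Delta/2}$ for the heat semigroup.

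\begin{definition}
A time $\tau\geq0$ is \textbf{admissible} if $p_M(\,\cdot\,;\bar x,\sigma)=P_\tau\nu$ for some probability measure $\nu$ on $M$. The \textbf{Brownian age} $T_M(\sigma)$ is the supremum of the admissible times.
\end{definition}

The admissible times form an interval. The age measures how far the heat equation can be run backwards from the Gaussian without losing either existence or positivity.

\begin{proposition}\label{prop:basic}
We have $T_M(\sigma)\leq\sigma^2$, with equality if $M$ is flat. Moreover, $T_{M\times M'}=\min(T_M,T_{M'})$.
\end{proposition}

\begin{proof}
Let $b$ be a Busemann function with $b(\bar x)=0$. Since $|\nabla b|=1$ and $\Delta b$ is constant, the increment of $b$ along a Brownian path of duration $\tau$ is normal with variance $\tau$. Hence $e^{b^2/2\tau'}$ has infinite mean under $P_\tau\nu$ if $\tau'<\tau$. Its mean under $p_M$ is finite if $\tau'>s$, because $|b|\leq d(\cdot,\bar x)$. So admissible times are at most $s$. The flat case is clear, and the last claim follows by taking products and marginals of initial laws. \qed
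\end{proof}

We use polar coordinates as in \cite{He84}. Let $\fa$ be a Cartan subspace, of dimension $r$, identified with its dual by the metric. Let $W$ be the Weyl group, $\fa^+$ the open positive chamber, $m_\alpha$ the multiplicity of the root $\alpha$, and $\rho\coloneqq\frac12\sum_{\alpha>0}m_\alpha\alpha$. Functions on $M$ that are $K$-invariant are identified with $W$-invariant functions on $\fa$, so that $p_M$ is a multiple of $f(x)\coloneqq e^{-|x|^2/2s}$. The volume becomes a multiple of $\omega(x)^2dx$ on $\fa^+$, and $\Delta$ becomes $L$, where
\begin{align}\label{eq:polar}
\omega(x)\coloneqq\prod_{\alpha>0}\big(2\sinh\alpha(x)\big)^{m_\alpha/2},\qquad
L\coloneqq\Delta_{\fa}+\sum_{\alpha>0}m_\alpha\coth\alpha(x)\,\partial_\alpha .
\end{align}
The inner product is extended bilinearly to $\fa_{\mathbb C}$. The letter $C$ denotes positive constants that may change from line to line.

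Our main examples are the spaces $\mathcal P_{\mathbb F}(N)$ of positive definite matrices over $\mathbb F=\mathbb R,\mathbb C,\mathbb H$, with multiplicities $1,2,4$, and the Siegel domain $\mathbb D(N)$, with multiplicity $1$. Heuveline, Said and Mostajeran \cite{HSM21} studied their Gaussians as $N\to\infty$ with $N\sigma^2$ fixed. They observed a universality: after rescaling, the three fields share one limiting spectral density, the master field, which takes the place of Wigner's semicircle. The semicircle arises from Brownian motion over each of the three fields. We will see that the Brownian origin of the Riemannian Gaussian depends on the field at finite $N$ (Theorem \ref{thm:finite}), and becomes universal as $N\to\infty$, even in total variation (Theorem \ref{thm:large}).

The closest earlier work concerns $\mathcal P_{\mathbb C}(N)$, whose Gaussian has the Stieltjes--Wigert ensemble as its eigenvalue law. This ensemble was related to non-intersecting Brownian paths in \cite{HT04}, and diffusion kernels were discussed in the present context in \cite{ST21}. Takahashi and Katori (\cite{TK12}, Remark 3) obtained the ensemble from noncolliding Brownian motions with equally spaced drifts and starting points. At the level of eigenvalues, this is the case $\mathcal P_{\mathbb C}(N)$ of Proposition \ref{prop:explicit}, for which we claim no novelty. The image of $L^2$ under the heat semigroup is described through holomorphic extensions in \cite{KOS05,OS07}, without regard to positivity. To our knowledge, the question has not been settled for any irreducible space outside the complex type, nor considered in the large $N$ limit.

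\section{The Brownian age at finite $N$ and root multiplicities}

By Proposition \ref{prop:basic}, it suffices to treat irreducible spaces of non-compact type. Using the list of spaces with even multiplicities (\cite{BOP05}, Table I), we divide them into three classes.
\begin{enumerate}
\item The spaces with at least one odd multiplicity.
\item The spaces of \textbf{complex type}, for which $G$ is a complex group and $m_\alpha=2$, together with the hyperbolic space $H^5\cong\SL(2,\mathbb H)/\Sp(2)$.
\item The spaces $\SL(N,\mathbb H)/\Sp(N)$ with $N\geq3$, the space $E_{6(-26)}/F_4$, and the hyperbolic spaces $H^{2k+1}$ with $k\geq3$. Here $m_\alpha=4$, $8$ and $2k$, respectively.
\end{enumerate}

\begin{theorem}\label{thm:finite}
Let $M$ be a simply connected symmetric space of non-positive curvature, and let $\sigma>0$.
\begin{enumerate}
\item If $M$ has a factor of class 1, then $T_M(\sigma)=0$.
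\item If all non-flat irreducible factors of $M$ are of class 2, then $T_M(\sigma)=\sigma^2$, and this time is admissible.
\item In all other cases, $0<T_M(\sigma)<\sigma^2$.
\end{enumerate}
In particular, for $N\geq3$,
\begin{align*}
0=T_{\mathbb D(N)}(\sigma)=T_{\mathcal P_{\mathbb R}(N)}(\sigma)<T_{\mathcal P_{\mathbb H}(N)}(\sigma)<T_{\mathcal P_{\mathbb C}(N)}(\sigma)=\sigma^2 .
\end{align*}
\end{theorem}

The theorem follows from Propositions \ref{prop:odd}, \ref{prop:explicit}, \ref{prop:positive} and \ref{prop:negative}. In class 1, the backward heat equation has no solution even among signed measures. As in Kovalevskaya's classical example, a pole makes the Taylor series in time diverge. Here the pole belongs to the operator $L$ and lies at an imaginary distance from $\fa$.

\begin{proposition}\label{prop:odd}
If some multiplicity is odd, then $f\neq P_\tau\nu$ for every $\tau>0$ and every finite signed measure $\nu$.
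\end{proposition}

\begin{proof}
Suppose that $f=P_\tau\nu$. The operator $P_{\tau/3}$ maps finite measures boundedly into $L^2$, and $L^2$ into $L^\infty$. By the spectral theorem, $\Delta^nP_{\tau/3}$ has norm at most $(6/\tau)^nn!$ on $L^2$. Therefore
\begin{align}\label{eq:real}
|L^nf|\leq C^nn!\qquad(n\geq1)
\end{align}
at all regular points of $\fa$.

Let $m=m_\alpha$ be odd. By the classification in rank one, $2\alpha$ is not a root. Choose $x_0\in\fa$ orthogonal to $\alpha$ and to no root that is not proportional to $\alpha$. Put $x(z)\coloneqq x_0+z\alpha/|\alpha|^2$ and $F_n(z)\coloneqq(L^nf)(x(z))$. The function $f$ is entire, and this complex line meets the poles of $L$ in a discrete set $S$. So $F_n$ is holomorphic on $\mathbb C\setminus S$. On any compact subset of $\mathbb C\setminus S$, Cauchy's estimates on $n$ nested neighbourhoods in $\fa_{\mathbb C}$ give
\begin{align}\label{eq:complex}
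|F_n|\leq C^n(n!)^2,
\end{align}
since each application of $L$ costs a factor $Cn^2$.

Take a domain, relatively compact in $\mathbb C\setminus S$, that contains a real segment and a small circle around $i\pi$. On this circle, the harmonic measure of the segment is at least some $\varepsilon>0$. By \eqref{eq:real}, \eqref{eq:complex} and the two-constants theorem,
\begin{align}\label{eq:circle}
|F_n|\leq C^n(n!)^{2-\varepsilon}\quad\text{on the circle}.
\end{align}

Near $x(i\pi)$, use the coordinate $y=\alpha(x)-i\pi$ together with linear coordinates on $\alpha^\perp$. Only the root $\alpha$ contributes a pole there, since $\coth$ is regular at $i\pi/2$. Thus
\begin{align*}
L=|\alpha|^2\Big(\partial_y^2+\frac my\,\partial_y\Big)+L',
\end{align*}
where $L'$ has holomorphic coefficients and order at most one in $\partial_y$. By induction,
\begin{align}\label{eq:laurent}
L^nf=|\alpha|^{2n}\prod_{j=0}^{n-1}(1-2j)(m-2j)\cdot\partial_yf\big|_{y=0}\;y^{1-2n}+\mathcal O(y^{2-2n}).
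\end{align}
At $y=0$ we have $\partial_yf=-i\pi f/(s|\alpha|^2)\neq0$. Since $m$ is odd, the product has modulus at least $C^{-n}(n!)^2$. Cauchy's inequality for this Laurent coefficient of $F_n$ contradicts \eqref{eq:circle} for large $n$. \qed
\end{proof}

For even $m$, the product in \eqref{eq:laurent} eventually vanishes. This is the trivial monodromy familiar from \cite{DG86}, and it leaves room for a backward solution. To construct one, we use the spherical functions $\varphi_\lambda$, $\lambda\in\fa_{\mathbb C}$. A finite $K$-invariant measure $\nu$ is determined by its \textbf{spherical transform} $\hat\nu(\lambda)\coloneqq\int\varphi_\lambda\,d\nu$ on $i\fa$, and $P_\tau$ multiplies this transform by $e^{\tau(\ip\lambda\lambda-|\rho|^2)/2}$ \cite{He84}.

\begin{proposition}\label{prop:explicit}
If $M$ is of class 2, then $p_M=P_s\nu$ for a $K$-invariant probability measure $\nu$. For complex type, $\nu$ is uniform on the orbit with radial coordinate $s\rho$. For $H^5$ with curvature $-1$, the distance $y$ from $\bar x$ has a law under $\nu$ proportional to
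\begin{align}\label{eq:H5}
\mathbf 1_{[0,2s]}(y)\sinh y\,dy+e^{2s}\sinh^2(2s)\,\delta_{2s}.
\end{align}
\end{proposition}

\begin{proof}
We must show that $e^{-s\ip\lambda\lambda/2}\hat f(\lambda)$ is a multiple of $\hat\nu(\lambda)$. For complex type, we have $\omega=\sum_w\det(w)e^{\ip{w\rho}x}$ and $\omega\varphi_\lambda=\mathbf c(\lambda)\sum_w\det(w)e^{\ip{w\lambda}x}$, where $\mathbf c$ is Harish-Chandra's function. A Gaussian integration gives
\begin{align*}
e^{-s\ip\lambda\lambda/2}\hat f(\lambda)\propto\mathbf c(\lambda)\sum_w\det(w)e^{s\ip{w\lambda}\rho}\propto\varphi_\lambda(s\rho).
\end{align*}
On $H^5$, we have
\begin{align*}
\varphi_{i\xi}(y)=\frac{3\,n(y)}{\xi(1+\xi^2)\sinh^3y},\qquad n(y)\coloneqq\cosh y\sin\xi y-\xi\sinh y\cos\xi y .
\end{align*}
Integrating against $e^{-y^2/2s}\sinh^4y$ shows that $\xi(1+\xi^2)e^{s\xi^2/2}\hat f(i\xi)$ is a positive multiple of
\begin{align*}
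\xi+e^{2s}(\sin2s\xi-\xi\cos2s\xi)=\int_0^{2s}\frac{n(y)}{\sinh^2y}\,dy+\frac{e^{2s}\,n(2s)}{\sinh2s}.
\end{align*}
The equality uses $(\sin\xi y/\sinh y)'=-n(y)/\sinh^2y$. The right-hand side is $\xi(1+\xi^2)/3$ times the transform of \eqref{eq:H5}. \qed
\end{proof}

\begin{example}[A matrix model]
Give $\mathcal P_{\mathbb C}(N)$ the metric $\operatorname{tr}[(X^{-1}dX)^2]$, so that $\rho=\operatorname{diag}(\frac{N+1}2-j)$. Let $H$ be a Hermitian matrix with density proportional to $e^{-\operatorname{tr}H^2/2}$. Under the heat kernel at time $s$, the logarithms of the eigenvalues are distributed as the eigenvalues of $s\rho+\sigma H$ \cite{JO06}. Hence, with independent Haar unitaries $U$ and $V$, the matrix
\begin{align*}
U\,e^{s\rho/2}\,V\,e^{s\rho+\sigma H}\,V^*\,e^{s\rho/2}\,U^*
\end{align*}
is exactly Gaussian with centre at the identity. By Proposition \ref{prop:odd}, no construction that ends with a Brownian step of fixed positive duration can be exact on $\mathcal P_{\mathbb R}(N)$ for $N\geq2$.
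\end{example}

For the rest of this section, $M$ is irreducible with $m_\alpha=2k$ for all roots, where $k$ is an integer. We will use the identity (\cite{HS94}, Part I, Theorem 2.1.1)
\begin{align}\label{eq:conj}
\omega L\omega^{-1}=\Delta_\fa-U-|\rho|^2,\qquad U(x)\coloneqq k(k-1)\sum_{\alpha>0}\frac{|\alpha|^2}{\sinh^2\alpha(x)},
\end{align}
which holds for any reduced root system and any $k>0$. Put $\lambda_\alpha\coloneqq\ip\lambda\alpha/|\alpha|^2$ and $\Pi(\lambda)\coloneqq\prod_{\alpha>0}\prod_{j=0}^{k-1}(\lambda_\alpha+j)$. Then $\mathbf c(\lambda)=\Pi(\rho)/\Pi(\lambda)$.

We need the following formula of \'Olafsson and Pasquale (\cite{OP04}, Theorems 4.10 and 5.1; see also \cite{BOP05}, Theorem 2.9). There are a finite $W$-invariant set $\Lambda\subset\fa$ and non-zero polynomials $p_\mu$, $\mu\in\Lambda$, with $p_{w\mu}(w\lambda)=p_\mu(\lambda)$, such that
\begin{align}\label{eq:OP}
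\omega(x)^2\varphi_\lambda(x)=\frac{\Pi(\rho)}{\Pi(\lambda)\Pi(-\lambda)}\sum_{w\in W}\sum_{\mu\in\Lambda}p_\mu(w\lambda)\,e^{\ip{w\lambda+\mu}x}.
\end{align}
Here $\sum_\mu e^{\ip\mu x}p_\mu(\partial)$ is their $W$-invariant shift operator, up to a constant. Its coefficients are rational and holomorphic on a complex torus, hence finite sums of exponentials.

We compare \eqref{eq:OP} with Harish-Chandra's expansion $\varphi_\lambda=\sum_w\mathbf c(w\lambda)\Phi_{w\lambda}$ on $\fa^+$. Write $\omega\Phi_\lambda=e^{\ip\lambda x}g(\lambda,x)$ and $g=\sum_\kappa\Gamma_\kappa(\lambda)e^{-\ip\kappa x}$, where $\kappa/2$ runs over the sums of positive roots and $\Gamma_0=1$. By \eqref{eq:conj},
\begin{align}\label{eq:rec}
\ip\kappa{\kappa-2\lambda}\,\Gamma_\kappa(\lambda)=4k(k-1)\sum_{\alpha>0}|\alpha|^2\sum_{j\geq1}j\,\Gamma_{\kappa-2j\alpha}(\lambda).
\end{align}
Matching exponents for generic $\lambda$ gives
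\begin{align}\label{eq:gamma}
\omega(x)g(\lambda,x)=\sum_{\mu\in\Lambda}\gamma_\mu(\lambda)e^{\ip\mu x},\qquad\gamma_\mu(\lambda)\coloneqq\frac{p_\mu(\lambda)}{\Pi(-\lambda)}.
\end{align}
Thus every $\mu\in\Lambda$ has the form $\rho-\kappa$, and $\gamma_\mu$ is a finite linear combination of the $\Gamma_\kappa$. If $-\re\lambda$ lies in the closed positive chamber, then $|\ip\kappa{\kappa-2\lambda}|\geq|\kappa|^2$. So each $\gamma_\mu$ is bounded there, and in particular on $i\fa$. By $W$-symmetry, we obtain for all $x\in\fa$ and $\lambda\in\fa_{\mathbb C}$ that
\begin{align}\label{eq:pbound}
\ip\mu x\leq h(x)\coloneqq k\sum_{\alpha>0}|\alpha(x)|,\qquad|p_\mu(\lambda)|\leq C\prod_{\alpha>0}(1+|\lambda_\alpha|)^k .
\end{align}

Integrating \eqref{eq:OP} against $f$ gives $\hat f(\lambda)=Ce^{s\ip\lambda\lambda/2}E(\lambda)$, where
\begin{align*}
E(\lambda)\coloneqq\frac1{\Pi(\lambda)\Pi(-\lambda)}\sum_{\mu\in\Lambda}p_\mu(\lambda)\,e^{s|\mu|^2/2+s\ip\mu\lambda}.
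\end{align*}
Like $\hat f$, this function is entire and $W$-invariant. For $0<\eta\leq s$, define the \textbf{backward solution}
\begin{align*}
v_\eta(x)\coloneqq\int_\fa E(-i\xi)\,e^{-\eta(|\xi|^2+|\rho|^2)/2}\,\varphi_{i\xi}(x)\,|\Pi(i\xi)|^2\,d\xi .
\end{align*}
Since $E\Pi$ is bounded on $i\fa$, the function $v_\eta$ is continuous, bounded and in $L^2(M)$. It is real, and the inversion formula gives $P_{s-\eta}v_\eta=v_s=Cf$. Consequently,
\begin{align}\label{eq:criterion}
v_\eta\geq0\ \Longrightarrow\ T_M(\sigma)\geq s-\eta,\qquad T_M(\sigma)>s-\eta\ \Longrightarrow\ v_\eta\geq0 .
\end{align}
The first implication holds because $P_\tau$ preserves mass. For the second, if $p_M=P_\tau\nu$ with $\tau>s-\eta$, then $P_{\tau-s+\eta}\nu$ lies in $L^2$, where $P_{s-\eta}$ is injective.

Inserting \eqref{eq:OP} into the definition of $v_\eta$, we find
\begin{align}\label{eq:v}
\omega(x)^2v_\eta(x)=Ce^{-\eta|\rho|^2/2}\sum_{\mu\in\Lambda}e^{\ip\mu x}\int_\fa B_\mu(-i\xi)\,e^{i\ip\xi x-\eta|\xi|^2/2}\,d\xi,
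\end{align}
with the entire functions
\begin{align}\label{eq:B}
B_\mu(\lambda)\coloneqq p_\mu(-\lambda)E(\lambda)=\gamma_\mu(-\lambda)\sum_{\tilde\mu\in\Lambda}\gamma_{\tilde\mu}(\lambda)\,e^{s|\tilde\mu|^2/2+s\ip{\tilde\mu}\lambda}.
\end{align}
We will compare $v_\eta$ with the smooth positive function $u_\eta$, where
\begin{align}\label{eq:u}
u_\tau(x)\coloneqq e^{-|x|^2/2\tau}\,\frac{\omega(sx/\tau)}{\omega(x)}.
\end{align}

\begin{proposition}\label{prop:positive}
If all multiplicities are even, then $T_M(\sigma)>0$.
\end{proposition}

\begin{proof}
We use the following observation twice. Given $a>0$ and finitely many hyperplanes $\{\alpha=\text{const}\}$ in $\fa_{\mathbb C}$, there is a $\delta>0$ such that every point is the centre of a complex disc, parallel to $\rho$ and of radius at most $a$, whose boundary keeps a distance $\delta$ from all the hyperplanes. Indeed, a complex line parallel to $\rho$ meets each hyperplane once, at a fixed angle, and the radius can be chosen by the pigeonhole principle.

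By \eqref{eq:pbound}, the estimate
\begin{align}\label{eq:Bbound}
|B_\mu(\lambda)|\leq Ce^{s\,h(\re\lambda)}
\end{align}
holds at distance at least $\delta$ from the zeros of $\Pi(\lambda)\Pi(-\lambda)$. By the observation and the maximum principle, it holds everywhere. We may therefore shift $\xi$ by $ix/\eta$ in \eqref{eq:v}. With $c\coloneqq s/\eta$, this gives $v_\eta=C_\eta u_\eta R_\eta$, where $C_\eta>0$ and
\begin{gather*}
R_\eta(x)\coloneqq\sum_{\mu\in\Lambda}b_\mu(x)\frac{A_{\mu,\eta}(cx)}{\omega(cx)},\qquad b_\mu(x)\coloneqq\frac{e^{\ip\mu x}}{\omega(x)},\\
A_{\mu,\eta}(y)\coloneqq\int_\fa B_\mu(y/s-i\xi)\,e^{-\eta|\xi|^2/2}\,d\xi .
\end{gather*}
In particular, $R_s$ is a positive constant.

Let $1\leq c\leq2$, and fix $a>0$ with $2a|\alpha|<\pi$ for all roots. The functions $A_{\mu,\eta}$ are entire, so in the tube $|\im x|\leq a$ the only possible poles of $R_\eta$ lie on the walls $\alpha=0$. But $R_\eta=v_\eta/(C_\eta u_\eta)$ is locally bounded on $\fa$. Hence the entire function $\omega(x)\omega(cx)R_\eta(x)$ vanishes to order $2k$ on each real wall, and so on its complexification. Thus $R_\eta$ is holomorphic in the tube.

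Let $\Omega$ be the part of the tube at distance at least $\delta$ from the walls. On $\Omega$ we have $|\omega(cx)|\geq C^{-1}e^{h(\re cx)}$. By \eqref{eq:Bbound}, as $\eta\uparrow s$,
\begin{align*}
|A_{\mu,\eta}(y)|\leq Ce^{h(\re y)},\qquad|A_{\mu,\eta}(y)-A_{\mu,s}(y)|\leq o(1)\,e^{h(\re y)},
\end{align*}
uniformly in $y$. Moreover, $b_\mu$ is bounded on $\Omega$, and $|b_\mu(cx)-b_\mu(x)|\leq C(c-1)$ there. To see this, assume by symmetry that $\re x$ lies in the closed positive chamber. Then $b_\mu$ is a polynomial in the functions $e^{-2\alpha}$ and $(1-e^{-2\alpha})^{-1}$, $\alpha>0$, and each of these has both properties.

It follows that $R_\eta(x)=R_s(cx)+o(1)=R_s+o(1)$ uniformly on $\Omega$. By the observation and the maximum principle, the same holds uniformly on $\fa$. So $v_\eta>0$ for $\eta$ close to $s$, and \eqref{eq:criterion} applies. \qed
\end{proof}

It remains to show that positivity is lost in class 3 before $\eta$ reaches $0$. We will find negative mass accumulating on a segment parallel to a root.

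\begin{proposition}\label{prop:negative}
If $M$ is of class 3, then $T_M(\sigma)<\sigma^2$.
\end{proposition}

\begin{proof}
Suppose not. By \eqref{eq:criterion}, $v_\eta\geq0$ for all $\eta\in(0,s]$. Fix a simple root $\alpha$ and scale the metric so that $|\alpha|=1$. Denote the projection onto $\alpha^\perp$ by a prime, and write $x=x'+y\alpha$ and $\xi=\xi'+\zeta\alpha$.

Evaluate \eqref{eq:rec} at $\lambda=\pm i(\eta^{-1/2}\xi'+\zeta\alpha)$ and let $\eta\to0$. If $\kappa$ is not a multiple of $\alpha$, then $\Gamma_\kappa\to0$ for almost every $\xi'$. If it is, the recursion is that of $H^{2k+1}$, because $\alpha$ is simple. Let $g_1$ be the function $g$ of $H^{2k+1}$. Then $\gamma_\mu(\lambda)$ tends to $\gamma^\alpha_\mu(\pm i\zeta)$, where
\begin{align}\label{eq:gammaalpha}
\sum_{\mu\in\Lambda}\gamma^\alpha_\mu(z)\,e^{\ip\mu x}=\omega(x)\,g_1(z,y).
\end{align}

Fix $\mu_0\in\Lambda$, and let $J$ be the interval of those $y$ for which $s\mu_0'+y\alpha\in\fa^+$. We claim that $\eta^{(r-1)/2}(\omega v_\eta)(s\mu_0'+y\alpha)$ converges, as a distribution on $J$, to a positive multiple of
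\begin{align}\label{eq:Theta}
\Theta(y)\coloneqq\sum_{\mu:\,\mu'=\mu_0'}\frac{e^{s\mu_\alpha^2/2}}{2\pi}\int_{\mathbb R}g_1(i\zeta,y)\,\gamma^\alpha_\mu(-i\zeta)\,e^{i\zeta(y-s\mu_\alpha)}\,d\zeta .
\end{align}
Indeed, insert \eqref{eq:B} into \eqref{eq:v} and integrate against a test function of $y$. This produces rapid decay in $\zeta$. After replacing $\xi'$ by $\eta^{-1/2}\xi'$, the term indexed by $\tilde\mu$ is the integral of the phase $\exp(is\eta^{-1/2}\ip{\xi'}{\mu_0'-\tilde\mu'})$ against an amplitude. The amplitude converges in $L^1$, since the $\gamma_\mu$ are bounded. The Riemann--Lebesgue lemma removes the terms with $\tilde\mu'\neq\mu_0'$, and \eqref{eq:gammaalpha} gives the claim. Hence $\Theta\geq0$ on $J$.

Suppose first that $k\geq3$. Write $\omega=e^\rho\prod_{\tilde\alpha>0}(1-e^{-2\tilde\alpha})^k=\sum_\mu a_\mu e^\mu$. By \eqref{eq:rec}, $\gamma_\mu^\alpha(\pm i\zeta)=a_\mu+\mathcal O(1/|\zeta|)$. So $\Theta$ is the sum of a locally square integrable function and the atoms $a_\mu e^{s\mu_\alpha^2/2}\delta_{s\mu_\alpha}$. Take $\mu_0=\rho-2\alpha$. It lies in $\fa^+$, since $(\mu_0)_\alpha=k-2>0$, and $a_{\mu_0}=-k$. Thus $\Theta$ has a negative atom in $J$, a contradiction.

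The remaining spaces have $k=2$ and a root system of type $A$ with rank at least two. Choose a simple root $\tilde\alpha$ with $\ip\alpha{\tilde\alpha}=-\frac12$, and take $\mu_0=\rho-2\tilde\alpha$. Then $(\mu_0)_\alpha=3$, and $J$ contains $(s,3s)$. The terms of $\omega$ with $\mu'=\mu_0'$ add up to
\begin{align*}
-2e^{\ip{\mu_0}x}(1-e^{-2y})^2(1+e^{-2y})=-16\,e^{\ip{\mu_0'}x}\sinh^2y\,\cosh y .
\end{align*}
Here $g_1(z,y)=(z-\coth y)/(z-1)$. By \eqref{eq:gammaalpha}, the values of $\gamma_\mu^\alpha(-z)$ for $\mu_\alpha=3,1,-1,-3$ are
\begin{align*}
-2,\qquad2\,\frac{z-1}{z+1},\qquad2,\qquad-2\,\frac{z-1}{z+1},
\end{align*}
and the others vanish. The inverse Fourier transforms of $1/(i\zeta-1)$ and $1/(i\zeta+1)$ are $-e^y\mathbf 1_{y<0}$ and $e^{-y}\mathbf 1_{y>0}$. For $s<y<3s$, the four terms of \eqref{eq:Theta} are therefore $-2$, $-2$, $0$ and $2$ times $e^{3s/2}/\sinh y$. So $\Theta(y)=-2e^{3s/2}/\sinh y<0$ on this interval, again a contradiction. \qed
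\end{proof}

\section{The Brownian age in the large $N$ limit and the saddle-point equation}

We now let $N\to\infty$ with the \textbf{'t Hooft parameter} $t\coloneqq N\sigma^2$ fixed, and allow an error in the total variation distance $d_{TV}(\nu,\nu')\coloneqq\sup_A|\nu(A)-\nu'(A)|$. The three cases of Theorem \ref{thm:finite} then merge into one.

\begin{theorem}\label{thm:large}
Let $M_N$ be one of the families $\mathcal P_{\mathbb R}(N)$, $\mathcal P_{\mathbb C}(N)$, $\mathcal P_{\mathbb H}(N)$ and $\mathbb D(N)$, with the metrics of \cite{HSM21}. Fix $t>0$ and let $\sigma^2=t/N$. Then
\begin{align*}
\lim_{N\to\infty}\ \inf_\nu\ d_{TV}\big(p_{M_N},P_{\theta\sigma^2}\nu\big)=
\begin{cases}0&\text{if }0<\theta<1,\\1&\text{if }\theta>1,\end{cases}
\end{align*}
where the infimum is over all probability measures on $M_N$.
\end{theorem}

Multiplying the metric by a constant only changes $t$. We may therefore take $\fa=\mathbb R^N$, with positive roots $x_i-x_j$ for $\mathcal P_{\mathbb F}(N)$, and $x_i\pm x_j$ and $2x_i$ for $\mathbb D(N)$, where $i<j$. We call these types $A$ and $C$. In each space, all roots have the same multiplicity $2k\geq1$. For $y\in\mathbb R^N$, the \textbf{empirical measure} is $\ell_y\coloneqq\frac1N\sum_i\delta_{y_i}$ in type $A$, and $\ell_y\coloneqq\frac1N\sum_i(\delta_{y_i}+\delta_{-y_i})$ in type $C$.

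For $c\geq1$, consider the \textbf{effective potential}
\begin{align*}
H_c(y)\coloneqq\frac N{2ct}|y|^2-\log\omega(y)-\log\omega(y/c),\qquad y\in\fa^+ .
\end{align*}
The radial law of the Gaussian is proportional to $e^{-H_1}$. Since $\log\omega$ is concave, the Hessian of $H_c$ is at least $N/(ct)$. So $H_c$ has a unique minimizer $y^c\in\fa^+$. It is continuous in $c$ and solves the \textbf{saddle-point equation}
\begin{align}\label{eq:saddle}
\frac N{ct}\,y=k\sum_{\alpha>0}\Big(\coth\alpha(y)+\frac1c\coth\frac{\alpha(y)}c\Big)\alpha .
\end{align}

\begin{lemma}\label{lem:saddle}
In type $A$ or $C$, let $k\geq\frac12$ and $1\leq c\leq c_0$.
\begin{enumerate}
\item We have $\max_i|y^c_i|\leq R$, where $R\coloneqq3(4kc_0t+1)$.
\item Let $\psi\in C_c^\infty(\mathbb R)$, and let $y$ have density proportional to $e^{-H_c(y)+\sum_i\psi(y_i)}$ on $\fa^+$. Then $(\mathbb E|y-y^c|^2)^{1/2}\leq\sqrt{ct}+ct\|\psi'\|_\infty/\sqrt N$.
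\end{enumerate}
\end{lemma}

\begin{proof}
Put $e_n\coloneqq\frac1N\sum_i|y_i^c|^n$. For $n\geq2$, take the inner product of \eqref{eq:saddle} with the vector $(\phi(y^c_i))_i$, where $\phi(a)\coloneqq\operatorname{sign}(a)|a|^{n-1}$. The coefficient in brackets is at most $2+2/\alpha(y)$, and
\begin{align*}
0\leq\frac{\phi(a)-\phi(b)}{a-b}\leq\sum_{l=0}^{n-2}|a|^l|b|^{n-2-l}.
\end{align*}
With $C_0\coloneqq4kc_0t$, this gives $e_n\leq C_0(e_{n-1}+\sum_{l=0}^{n-2}e_le_{n-2-l})$. The case $n=2$ and $e_1^2\leq e_2$ yield $e_1\leq C_0+1$. By induction, $e_n/(C_0+1)^n$ is at most the $n$th Motzkin number, which is at most $3^n$. Letting $n\to\infty$ proves the first claim.

For the second, let $D^2\coloneqq\mathbb E|y-y^c|^2$. The density vanishes on the walls, so integration by parts and convexity give
\begin{align*}
N=\mathbb E\ip{y-y^c}{\nabla H_c(y)-(\psi'(y_i))_i}\geq\frac N{ct}D^2-\sqrt N\,\|\psi'\|_\infty D .
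\end{align*}
The bound on $D$ follows. \qed
\end{proof}

For $\theta<1$, we construct an approximate solution of the heat equation that ends at the Gaussian. We start from $u_\tau$ in \eqref{eq:u}, which satisfies $u_s=f$. By \eqref{eq:conj}, $\Delta_\fa\omega=(U+|\rho|^2)\omega$. With $c=s/\tau$, differentiation then gives
\begin{align}\label{eq:appell}
\frac{(\partial_\tau-\frac12L)u_\tau}{u_\tau}=\frac{U(x)-c^2U(cx)}2+\frac N{2\tau}+\frac{1-c^2}2|\rho|^2 .
\end{align}
The poles in the first term cancel, leaving a smooth pair interaction. We will remove its leading fluctuation by a linear statistic, in the spirit of the approximate transport maps of \cite{BFG15}. This requires solving a linearized heat flow in the ill-posed direction. It can be done approximately because that flow preserves finite-dimensional spaces of exponentials.

\begin{proof}[of Theorem \ref{thm:large} for $\theta<1$]
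\emph{Step 1: the error term.} Let $c_0\coloneqq1/(1-\theta)$, and use the variables $c=s/\tau\in[1,c_0]$ and $y=cx$. Let $\psi_c$ be smooth functions with a common compact support, $C^1$ in $c$, even in type $C$, and with $\psi_1=0$. Put $\Psi_c(y)\coloneqq\sum_i\psi_c(y_i)$. Let $q_\tau$ be the probability density on $M_N$ proportional to $u_\tau(x)e^{\Psi_c(cx)}$. Then $q_s=p_{M_N}$, and under $q_\tau$ the vector $y$ has density proportional to $e^{-H_c+\Psi_c}$.

By \eqref{eq:appell} and the chain rule, $(\partial_\tau-\frac12\Delta)q_\tau=c^2(Y_c-\mathbb EY_c)\,q_\tau$, where $\mathbb E$ refers to $q_\tau$ and
\begin{gather*}
Y_c\coloneqq\sum_{\alpha>0}\frac{|\alpha|^2}2w_c(\alpha(y))-\ip{\nabla\log\omega}{\nabla\Psi_c}-\frac Nt\partial_c\Psi_c-\frac{\Delta_\fa\Psi_c+|\nabla\Psi_c|^2}2,\\
w_c(a)\coloneqq k(k-1)\Big(\frac1{c^2\sinh^2(a/c)}-\frac1{\sinh^2a}\Big).
\end{gather*}
All functions in $Y_c$ are evaluated at $y$, and $\partial_c$ is taken at fixed $y$. The two terms containing $\ip y{\nabla\Psi_c}$ have cancelled, and conservation of mass identifies the additive constant.

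The function $q_\tau$ is smooth on $M_N$, and $q_\tau$, $\partial_\tau q_\tau$, $\nabla q_\tau$ and $\Delta q_\tau$ have Gaussian decay. So Duhamel's formula holds in $L^1$, where $P_\tau$ is a contraction. Since $c^2|d\tau|=s\,dc$, it gives
\begin{align}\label{eq:duhamel}
d_{TV}\big(p_{M_N},P_{\theta s}\,q_{(1-\theta)s}\big)\leq\frac tN\int_1^{c_0}(\Var Y_c)^{1/2}\,dc .
\end{align}
The kernel $F_c(a,b)\coloneqq w_c(a-b)-k\coth(a-b)(\psi_c'(a)-\psi_c'(b))$ is smooth and symmetric, with bounded derivatives. In both types,
\begin{align}\label{eq:grad}
\frac1N\frac{\partial Y_c}{\partial y_i}=\int\partial_aF_c(y_i,b)\,\ell_y(db)-\frac1t\,\partial_c\psi_c'(y_i)+\mathcal O(1/N).
\end{align}
The remainder collects the diagonal terms, the roots $2x_i$ and the last term of $Y_c$. It is uniform in $y$, with a constant controlled by finitely many derivatives of $\psi_c$.

\emph{Step 2: the choice of $\psi_c$.} Fix $\varepsilon>0$, and let $\mathcal E_n$ be the span of the functions $e^{2ja}$ with $j\in\mathbb Z$, $|j|\leq n$. Apply Weierstrass approximation in $C^1$ in the variables $c$ and $e^{2a}$, and symmetrize. This gives an $n$ and even functions $\tilde w_c\in\mathcal E_n$, continuous in $c$ and independent of $N$, with $|\tilde w_c'-w_c'|\leq\varepsilon$ on $[-2R,2R]$. Define
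\begin{align*}
(\mathcal K_c\phi)(a)\coloneqq k\int\coth(a-b)\big(\phi'(a)-\phi'(b)\big)\,\ell_{y^c}(db).
\end{align*}
The function $\coth(a-b)(e^{2ja}-e^{2jb})$ is a Laurent polynomial in $e^{2a}$ and $e^{2b}$ with exponents between $0$ and $j$. Hence $\mathcal K_c$ preserves $\mathcal E_n$. Since $\ell_{y^c}$ is supported in $[-R,R]$, the norm of $\mathcal K_c$ on $\mathcal E_n$ is bounded uniformly in $N$ and $c$. Consequently, the linear ordinary differential equation
\begin{align*}
\partial_c\phi_c=t\big(\tilde w_c*\ell_{y^c}-\mathcal K_c\phi_c\big),\qquad\phi_1=0,
\end{align*}
has a solution in $\mathcal E_n$ for $1\leq c\leq c_0$, with $\phi_c$ and $\partial_c\phi_c$ bounded uniformly in $N$. In type $C$, it is even. Let $\psi_c$ be $\phi_c$ times a fixed even smooth cutoff equal to $1$ near $[-R,R]$. Each derivative of $\psi_c$ and of $\partial_c\psi_c$ is then bounded independently of $N$.

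\emph{Step 3: the variance.} At $y=y^c$, the first two terms on the right of \eqref{eq:grad} add up to $((w_c'-\tilde w_c')*\ell_{y^c})(y_i^c)$, which has modulus at most $2\varepsilon$. For general $y$, it follows that
\begin{align*}
\Big|\frac1N\frac{\partial Y_c}{\partial y_i}\Big|\leq2\varepsilon+C_\varepsilon\Big(|y_i-y_i^c|+\frac{|y-y^c|}{\sqrt N}+\frac1N\Big),
\end{align*}
with $C_\varepsilon$ independent of $N$ and $c$. By Lemma \ref{lem:saddle}, $\mathbb E|\nabla Y_c|^2\leq N^3(8\varepsilon^2+C_\varepsilon/N)$. For large $N$, the Hessian of $H_c-\Psi_c$ is at least $N/(2c_0t)$ on the convex set $\fa^+$. The Brascamp--Lieb inequality \cite{BL76} therefore gives
\begin{align*}
\Var Y_c\leq\frac{2c_0t}N\,\mathbb E|\nabla Y_c|^2\leq2c_0t\,N^2\big(8\varepsilon^2+C_\varepsilon/N\big).
\end{align*}
Thus the upper limit of \eqref{eq:duhamel} is at most $4(c_0t)^{3/2}\varepsilon$, and $\varepsilon$ was arbitrary. \qed
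\end{proof}

For $\theta>1$, the obstruction is already present in the master field. Run backwards for the time $s$, it becomes the uniform distribution on an interval, and this cannot be run back any further. To prove it, we use the Burgers equation for the resolvent, as in the Euclidean case \cite{RS93}.

\begin{proof}[of Theorem \ref{thm:large} for $\theta>1$]
\emph{Step 1: removing the noise.} By decreasing $\theta$ slightly, we may assume that $\nu$ has a density. The radial part of Brownian motion then starts in $\fa^+$, stays there, and solves $dX_\tau=dB_\tau+\nabla\log\omega(X_\tau)d\tau$, with $B$ a Brownian motion in $\fa$. Let $\mathcal X_\tau$ be the flow of $\nabla\log\omega$. It exists for all $\tau\geq0$, because along it $\omega$ increases and $|x|$ grows at most linearly. By It\^o's formula and the concavity of $\log\omega$,
\begin{align}\label{eq:ito}
\mathbb E|X_\tau-\mathcal X_\tau(X_0)|^2\leq N\tau .
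\end{align}
Put $d_N\coloneqq\inf_{x\in\fa^+}|\mathcal X_{\theta s}(x)-y^1|$. By Lemma \ref{lem:saddle} and \eqref{eq:ito}, the event $|x-y^1|\leq d_N/2$ has probability at least $1-4t/d_N^2$ under $p_{M_N}$, and at most $4\theta t/d_N^2$ under $P_{\theta s}\nu$. So it suffices to show that $d_N\to\infty$.

We first note that
\begin{align}\label{eq:reference}
|\mathcal X_s(s\rho)-y^1|\leq2\sqrt{kt}.
\end{align}
Both points depend on $k$ and $s$ only through $ks$. They may therefore be computed, with $ks$ in place of $s$, in the space with the same roots and multiplicity $2$. This space is $\mathcal P_{\mathbb C}(N)$ or $\Sp(2N,\mathbb C)/\Sp(N)$. There, by Proposition \ref{prop:explicit}, Lemma \ref{lem:saddle} and \eqref{eq:ito}, both points are within $\sqrt{kt}$ in $L^2$ of the radial part of a Gaussian sample.

\emph{Step 2: the limiting flow.} Suppose that $d_N$ is bounded along a subsequence. By \eqref{eq:reference}, there are two flow lines ending at bounded distance from $y^1$: one of duration $\theta s$, and one of duration $s$ that starts at $s\rho$. Along the flow, the convex hull of the support of $\ell_x$ increases. So all empirical measures along both lines are supported in a fixed interval $[-R',R']$.

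For a measure $\ell$ on this interval, let $S_\ell(z)\coloneqq\int\coth(z-a)\,\ell(da)$. With $A=\coth(z-a)$ and $B=\coth(z-b)$, we have
\begin{align*}
\coth(a-b)(A^2-B^2)=B(A^2-1)+A(B^2-1).
\end{align*}
Hence, at time $\tau=\vartheta s$ along either line, the transform $S$ of the empirical measure satisfies
\begin{align*}
\partial_\vartheta S=-kt\,S\,\partial_zS+\mathcal O(1/N),\qquad\re z>R'+1 .
\end{align*}
Pass to a subsequence along which the initial measures converge weakly and, by the Arzel\`a--Ascoli theorem, these holomorphic functions converge locally uniformly. The limits solve Burgers' equation. For real $z$, its characteristics move to the right with speed $ktS$. Thus the inverse function $S^{-1}(w)$ increases at the rate $ktw$, for $w$ slightly larger than the total mass $n_0\in\{1,2\}$.

The two terminal measures have the same limit, since the endpoints are at bounded Euclidean distance. Let $\ell$ be the limiting initial measure of the first line. That of the second is a multiple $\ell_0$ of Lebesgue measure on an interval $[-b_0,b_0]$, because the coordinates of $s\rho$ are equally spaced. We conclude that
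\begin{align}\label{eq:inverse}
S_\ell^{-1}(w)=S_{\ell_0}^{-1}(w)-(\theta-1)ktw
\end{align}
for $w$ slightly larger than $n_0$.

\emph{Step 3: the contradiction.} The function $S_{\ell_0}$ diverges logarithmically at $b_0$, so it is a decreasing analytic diffeomorphism from $(b_0,\infty)$ onto $(n_0,\infty)$. Since $\theta>1$, the right-hand side of \eqref{eq:inverse} is a decreasing analytic diffeomorphism from $(n_0,\infty)$ onto $\mathbb R$. Hence $S_\ell$ continues analytically from $+\infty$ along the whole real line. But
\begin{align*}
S_\ell(z)=n_0+2\sum_{j\geq1}e^{-2jz}\int e^{2ja}\,\ell(da)
\end{align*}
is a power series in $e^{-2z}$ with positive coefficients. By Pringsheim's theorem, it is singular at the right endpoint of the support of $\ell$. \qed
\end{proof}

\begin{remark}
Estimates \eqref{eq:ito} and \eqref{eq:reference} give a dynamical account of the universality in \cite{HSM21}, and include the Siegel domain. In all four families, Brownian motion released from the orbit of $\sigma^2\rho$ has, at time $\sigma^2$, an empirical measure within expected Wasserstein distance $\mathcal O(N^{-1/2})$ of that of a Gaussian sample.
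\end{remark}

Two questions remain open. Theorem \ref{thm:large} does not cover the critical value $\theta=1$, where the infimum is zero for $\mathcal P_{\mathbb C}(N)$ and we do not know its limit for the other three families. We also do not know the exact value of the age for any space of class 3.

\end{document}
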